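# Shortest exact step size schedules for dual projected gradient descent: universality and hardness

Claude

*Autonomous unpublished manuscript*

***Abstract.*** **Dual projected gradient descent (DPGD) can solve nondegenerate multi-parametric quadratic programs (mpQPs) exactly, using sufficiently many standard steps followed by step sizes that are piecewise constant in the parameter. We study the schedules that achieve exactness in the fewest iterations, allowing arbitrary nonnegative step sizes and starting from zero multipliers. Up to affine rescaling, every continuous semialgebraic function on a cube occurs as a forced step size of these schedules, within a single critical region of some nondegenerate mpQP. Deciding whether a given number of iterations, written in unary, suffices for one quadratic program is complete for the existential theory of the reals. It is NP-hard to distinguish whether that many iterations can remove the multiplier error entirely or must leave at least half of it. Both hardness results hold for nondegenerate problems. If weakly active constraints are admitted, five parameter-dependent steps can suffice on a problem with $q$ constraints and dual condition number below two, while every piecewise constant rule needs $\Omega(q)$ steps for almost all parameters in an interval.**

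## I. Introduction

Linear-quadratic model predictive control (MPC) requires solving the same multi-parametric quadratic program (mpQP) for many parameter values [1]. This makes it attractive to tune a simple solver offline. Teichrib, König, and Schulze Darup [2] recently did so for dual projected gradient descent (DPGD). They prove that, in the interior of a critical region, sufficiently many standard steps followed by one tailored step per active constraint yield the exact optimizer. The tailored step sizes are piecewise constant (PWC) in the parameter, and this guides their design of a neural network (NN). Their schedule is optimal in the sense of being exact, but its length is not minimized. Since every iteration costs online time, one would like a comparable description of the *shortest* exact schedules, and a method to compute them.

Without constraints, such questions reduce to linear algebra. The error is a polynomial in the Hessian applied to the initial error. This fact underlies Young's step sizes [3], the analysis of learned step sizes in [4], and the closed-form solution of two- and three-step training problems in [5]. A minimum-time formulation in [6] recovers the conjugate gradient method. Beyond quadratics, silver step sizes accelerate projected gradient descent [7], and their rate is optimal among predetermined schedules [8]. These two results concern the worst case over a function class rather than a given instance. Hardness results are known for Lipschitz constants of mpQPs [9] and for training the weights of NNs [10]. To our knowledge, none is known for choosing scalar step sizes on one strictly convex QP, a problem that is itself solvable in polynomial time [11].

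In this paper, we show that neither the PWC structure nor the simple computation of the step sizes in [2] extends to shortest schedules. For nonnegative step sizes and zero initialization, we prove the following.

- Up to affine rescaling, any continuous semialgebraic function on a cube is the third step size of every shortest schedule of some nondegenerate mpQP (Corollary 7).
- Deciding whether $K$ iterations suffice, with $K$ in unary, is $\exists\mathbb R$-complete (Theorem 8). Distinguishing a minimal relative error of $0$ from one of at least $1/2$ is NP-hard (Theorem 9). Both statements hold for nondegenerate QPs.
- With weakly active constraints, approximating the shortest length within a factor $q^{1-\zeta}$ is hard for every fixed $\zeta>0$, where $q$ counts the constraints (Theorem 8). Moreover, PWC rules can lose a factor $\Omega(q)$ (Corollary 10). Both statements hold with dual condition number below two.

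Encoding polynomial systems in the solution set of another problem goes back to Mnëv [12], and we use the formulation of Abrahamsen, Adamaszek, and Miltzow [13]. We also use the classical observation that information travels along a tridiagonal Hessian by one coordinate per iteration [14]. The new task is to make a fixed positive definite matrix evaluate polynomials in the step sizes, while excluding all schedules that bypass the evaluation.

Section II collects the required background. Section III constructs the polynomial evaluation under an assumption on the step sizes. Section IV builds QPs that enforce this assumption and states the two encoding theorems. Section V derives the consequences for learning and gives an explicit example.

### A. Notation

Superscripts on iterates count iterations. Maxima and inequalities between vectors are understood componentwise. We write $\mathbf 1$ for the vector of ones, $e_j$ for a unit vector, and $\mathcal X:=[-1,1]^n$. A construction is *efficient* if, for rational input, it returns rational data in polynomial time. Apart from this property, our constructions apply equally to real input.

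## II. Preliminaries and background

### A. Quadratic programs and the dual solver

As in [2], we consider
$$\min_z\ \tfrac12 z^\top Hz+x^\top F^\top z\quad\text{s.t.}\quad Gz\le Ex+d$$
with $H\succ0$ and $q$ constraints. With $M:=GH^{-1}G^\top$ and $b(x):=-(GH^{-1}F+E)x-d$, the dual problem is
$$\min_{\mu\ge0}\ \tfrac12\mu^\top M\mu-b(x)^\top\mu .$$
Numbering the step sizes from one, DPGD reads
$$\mu^0:=0,\qquad \mu^{k}:=\max\{\mu^{k-1}-\alpha_k(M\mu^{k-1}-b(x)),\,0\}.\tag{1}$$

We call a pair of a matrix $M\succ0$ and an affine function $b$ a *block*. Every block is the dual of an mpQP, namely the one with $H=M^{-1}$, $G=I$, $F=0$, and $Ex+d=-b(x)$. This mpQP is always feasible, its constraints are linearly independent, and its multiplier $\mu^*(x)$ is unique.

A block is *nondegenerate* at $x$ if $\mu^*+(M\mu^*-b(x))>0$, that is, if no constraint is weakly active. Then $x$ lies in the interior of a critical region in the sense of [2].

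### B. Exact schedules

A *schedule* is a sequence $\alpha=(\alpha_1,\dots,\alpha_K)$ of nonnegative numbers. It is *exact* at $x$ if $\mu^K=\mu^*(x)$. Let $K^*(x)$ be the smallest length of an exact schedule, with $K^*(x):=\infty$ if there is none.

We use the following facts without further mention. A step of size zero changes nothing, and $\mu^*$ is a fixed point of every step. Multiplying $b$ by a positive number multiplies the iterates and the optimizer by that number. A schedule is exact for a direct sum of blocks if and only if it is exact for each of them.

For comparison, suppose the projection in (1) is dropped. Then $\mu^K-M^{-1}b=-\prod_k(I-\alpha_kM)M^{-1}b$. Hence the least number of steps needed to reach $M^{-1}b$ is the rank of $(b,Mb,\dots,M^{q-1}b)$.

### C. Polynomial systems and complexity

A *simple system* is a finite nonempty set of polynomial equations $P(x,y)=0$ in $y\in\mathbb R^m$, $m\ge1$, with the following properties. Each $P$ is affine in $x$, involves at most three of the $y_j$, and has degree at most one in each of them. We denote the set of real solutions by $\mathcal Y(x)$.

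Any polynomial system can be made simple by adding variables. To this end, scale all coefficients into $[-1,1]$ and pad the number of terms to a power of two. Then evaluate a positive multiple of each polynomial using constants, copies, products of two distinct variables, and averages of two variables. The added variables are determined by $(x,y)$, and they lie in $[-1,1]$ whenever $(x,y)\in[-1,1]^{n+m}$. For bounded degree, this conversion is efficient.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding existential sentences over the reals. It contains NP. We use three known results.

- **(F1)** It is $\exists\mathbb R$-complete to decide whether a set of equations of the forms $z_i=1$, $z_i+z_j=z_k$, and $z_iz_j=1$ has a solution with all variables in $[1/2,2]$ [13, Thm. 7].
- **(F2)** It is NP-complete to decide whether a set of equations $y_i+y_j+y_k=1$ has a solution with all variables in $\{0,1\}$ [15, problem LO4].
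- **(F3)** Every closed semialgebraic set is a finite union of sets defined by finitely many non-strict polynomial inequalities [16, Thm. 2.7.2].

## III. Evaluating polynomials in the step sizes

Fix a simple system and let $T:=m+3$. Given a nominal schedule $\hat\alpha$ and a number $\rho>0$, we read the variables from the steps $3,\dots,T-1$ via
$$y_j(\alpha):=(\alpha_{j+2}-\hat\alpha_{j+2})/\rho,\qquad j=1,\dots,m.\tag{2}$$
Further, fix $B>1$ and $\lambda\in(0,1/B)$. Section IV will choose these quantities and enforce the following condition.

**Assumption 1.** We have $\alpha_1,\dots,\alpha_{T-1}\in[1,B]$ and $\alpha_T>0$.

Consider one equation $P=0$. Let $J\subseteq\{3,\dots,T-1\}$ index the at most three step sizes on which $P(x,y(\alpha))$ depends, and set $s_k:=1/\alpha_k-\lambda$. Since $P$ has degree at most one in each variable, we can write
$$\frac{P(x,y(\alpha))}{\prod_{k\in J}\alpha_k}=\sum_{I\subseteq J}c_I(x)\prod_{k\in I}s_k\tag{3}$$
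with affine functions $c_I$.

We compute each product in (3) by sending a single nonzero multiplier along a path. Apart from an offset, advancing in iteration $k$ multiplies its value by a constant times $\alpha_k$, whereas waiting multiplies it by $\alpha_ks_k$. A timer decides when it waits. Subtracting two parallel paths removes the offsets.

Formally, the *evaluator* of $P$ is a block that depends on a small $\varepsilon>0$. It has two *anchor* coordinates $\sigma_+,\sigma_-$ and *timer* coordinates $g_1,\dots,g_T$. For each $I\subseteq J$ and each sign $\tau\in\{-1,1\}$, it also has a separate *path* $v_1,\dots,v_{p(T)}$, where
$$p(k):=k-|I\cap\{1,\dots,k\}|.$$
Note that $p(1)=1$, $p(2)=2$, and $p(T-1)<p(T)<p(T+1)$. The diagonal of $M$ and the vector $b$ are as follows.

| coordinate | diagonal of $M$ | entry of $b$ |
|---|---|---|
| $\sigma_\pm$ | $\lambda$ | $\varepsilon^{-2}$ |
| $g_1$ | $1$ | $1$ |
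| $g_k$, $k\ge2$ | $1$ | $-\varepsilon^k$ |
| $v_1$ | $\lambda$ | $\varepsilon^{T+1}\big(1+\tau\varepsilon^{\lvert I\rvert+1}c_I(x)\big)$ |
| $v_j$, $j\ge2$ | $\lambda$ | $-\varepsilon^{2T+1}$ |

The nonzero off-diagonal entries of the symmetric matrix $M$ are

- $-\varepsilon$ for $(g_k,g_{k+1})$, and for $(v_j,v_{j+1})$ within each path;
- $+\varepsilon$ for $(\sigma_\pm,g_1)$, for $(\sigma_\pm,v_1)$, and for $(g_k,v_j)$ whenever $j\ne p(k+1)$;
- $\pm\tau\varepsilon$ for $(\sigma_\pm,v_{p(T)})$.

The output is the linear function $D(\mu):=\sum_{I,\tau}\tau\,v_{p(T)}$, where the sum runs over all paths.

**Lemma 1.** *For all $\varepsilon$ below an efficiently computable positive bound, $M\succ0$ and the following holds for every $x\in\mathcal X$.*

*(a) The evaluator is nondegenerate. Its optimizer has $\sigma_\pm=\sigma^*:=\varepsilon^{-2}/\lambda$, and all other entries are zero.*

*(b) Under Assumption 1, $D(\mu^k)=0$ for $k<T$, and*
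$$D(\mu^T)=2\varepsilon^{2T+1}P(x,y(\alpha))\prod_{k\le T,\ k\notin J}\alpha_k.\tag{4}$$

*(c) If $\alpha_1,\dots,\alpha_T\in[1,B]$ and $\alpha_{T+1}\ge1$, then $\mu^{T+1}=\mu^*$ if and only if $P(x,y(\alpha))=0$ and $\alpha_{T+1}=1/\lambda$.*

*Proof.* For small $\varepsilon$, the matrix $M$ is strictly diagonally dominant and hence positive definite. At the point in (a), the gradient vanishes on the anchors. On $g_1$ and $v_1$, it is positive because of the term $2\varepsilon\sigma^*$. On every other coordinate, it equals minus the entry of $b$, since the two anchor terms cancel on $v_{p(T)}$. This proves (a).

In what follows, the constants in $O(\cdot)$ and $\Theta(\cdot)$ are independent of $\varepsilon$, $x$, and the schedule, and $\Theta(\cdot)$ denotes a positive quantity. We claim that, for $1\le k\le T$ and $\alpha_1,\dots,\alpha_k\in[1,B]$, the iterate $\mu^k$ satisfies:

1. $\sigma_+=\sigma_-=:\sigma\ge\varepsilon^{-2}$ and $\sigma^*-\sigma=\Theta(\varepsilon^{-2})$;
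2. the only nonzero timer coordinate is $g_k=\Theta(\varepsilon^{k-1})$;
3. the only nonzero coordinate of each path is $v_{p(k)}=\Theta(\varepsilon^{T+p(k)})$.

For $k=1$, this follows from $\mu^1=\alpha_1\max\{b,0\}$. Suppose it holds for some $k\le T$. A step $\alpha_{k+1}\ge1$ sets a coordinate to zero whenever its gradient entry is at least its value. This applies to the following coordinates.

- For $g_1$, the gradient exceeds the value by at least $2\varepsilon\sigma-1-\varepsilon g_2>0$.
- For $g_j$ with $j\ge2$ and $j\ne k+1$, we have $g_{j-1}=0$ and $g_{j+1}=O(\varepsilon^j)$. The gradient exceeds the value by at least $\varepsilon^j-\varepsilon g_{j+1}>0$.
- For $v_j$ with $j\ne p(k+1)$, the gradient contains the term $\varepsilon g_k=\Theta(\varepsilon^k)$. The anchor terms are positive or cancel. All other negative terms, as well as the value itself, are $O(\varepsilon^{T+1})$.

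Now let $k<T$. The coordinate $g_{k+1}$ becomes $\alpha_{k+1}(\varepsilon g_k-\varepsilon^{k+1}-O(\varepsilon^{T+2}))$, which gives property 2. The coordinate $v_{p(k+1)}$ is not coupled to $g_k$, and it receives no net anchor term because $p(k+1)\ge2$. Therefore,
$$v^{k+1}_{p(k+1)}=\begin{cases}\alpha_{k+1}\big(\varepsilon\,v^k_{p(k)}-\varepsilon^{2T+1}\big)&\text{if }k+1\notin I,\\[1mm] \alpha_{k+1}\big(s_{k+1}v^k_{p(k)}-\varepsilon^{2T+1}\big)&\text{if }k+1\in I.\end{cases}\tag{5}$$
Indeed, $s_{k+1}\ge1/B-\lambda>0$ and $p(k+1)\le T$, so the bracket is $\Theta(\varepsilon^{T+p(k+1)})$ in both cases and no projection occurs. This gives property 3.

Since $v_{p(T)}^k=0$, both anchors change by the same amount $\alpha_{k+1}(\lambda(\sigma^*-\sigma)-O(\varepsilon))>0$. Together with $\lambda B<1$, this gives property 1 and completes the induction.

Property 3 implies $D(\mu^k)=0$ for $k<T$. Because $T\notin I$, formula (5) for $k=T-1$ holds for every $\alpha_T>0$. The two paths belonging to $I$ initially differ by $2\alpha_1\varepsilon^{T+|I|+2}c_I(x)$, and the offsets in (5) cancel in their difference. After $T-1-|I|$ advancing steps and $|I|$ waiting steps, the difference is
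$$2\varepsilon^{2T+1}\alpha_1\cdots\alpha_T\,c_I(x)\prod_{k\in I}s_k.$$
Summing over $I$ and using (3) proves (b).

For (c), the three cases above with $k=T$ show that all timer and path coordinates vanish in $\mu^{T+1}$. Furthermore,
$$\sigma_\pm^{T+1}=\max\big\{\sigma^*-(1-\lambda\alpha_{T+1})(\sigma^*-\sigma^T)\mp\alpha_{T+1}\varepsilon D(\mu^T),\ 0\big\}.$$
Since $\sigma^T<\sigma^*$, both values equal $\sigma^*$ exactly when $D(\mu^T)=0$ and $\lambda\alpha_{T+1}=1$.

Finally, each smallness requirement compares different powers of $\varepsilon$. Each of the $T$ iterations enlarges the hidden constants by a factor that is polynomial in $B$, $1/\lambda$, $1/(1/B-\lambda)$, and $\max_{I,\,x\in\mathcal X}|c_I(x)|$. Hence a sufficient bound on $\varepsilon$ has polynomial bit size. ∎

We will also use the evaluator without any paths, which we call the *bare timer*. Lemma 1 holds for it with $P=0$. Under *every* schedule, its coordinate $g_k$ is zero before iteration $k$. Thus the numbers $t_k:=g_k^k/\varepsilon^{k-1}$ satisfy
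$$t_1=\alpha_1,\qquad t_{k+1}=\alpha_{k+1}\max\{t_k-\varepsilon,0\}.\tag{6}$$
We always take $\varepsilon\le1/(100T)$. If $\alpha_1,\dots,\alpha_k\ge1$, the ratio $t_j/(\alpha_1\cdots\alpha_j)$ starts at one and decreases by at most $\varepsilon$ per iteration. Hence
$$0.99\,\alpha_1\cdots\alpha_k\le t_k\le\alpha_1\cdots\alpha_k.\tag{7}$$

## IV. Enforcing the assumption

Lemma 1 says nothing about very short or very long steps. We now add blocks that rule them out.

### A. Alarms

Consider a block with an optimizer $\mu^*$ that does not depend on $x\in\mathcal X$, and let $h$ be an affine function with $h(\mu^*)\le0$. An *alarm* of length $L$ for $h$ consists of new coordinates $u_1,\dots,u_L$ and the additional objective terms
$$\frac W2\sum_{j=1}^Lu_j^2-\gamma u_1h(\mu)-\gamma W\sum_{j=1}^{L-1}u_ju_{j+1}+\vartheta\sum_{j=2}^Lu_j,$$
where $W\ge1$, $\vartheta\ge0$, and $\gamma>0$. A block may carry several alarms.

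The Hessian in $u$ is at least $(1-2\gamma)I$ for $\gamma<1/2$, and the coupling to $\mu$ is proportional to $\gamma$. We can therefore efficiently choose $\gamma$, independently of $W$ and $L$, so that the extended Hessian is positive definite. The extended optimizer is $(\mu^*,0)$. Nondegeneracy is preserved if $\vartheta>0$ and $h(\mu^*)<0$ for all alarms.

**Lemma 2.** *Let $\mu^k$ be the iterates of the block without alarms. Suppose $h(\mu^k)\le0$ for all its alarms and all $k<k_0$. Then the extended iterates equal $(\mu^k,0)$ for $k\le k_0$. If, in addition, $h(\mu^{k_0})>0$ for some alarm, then this alarm satisfies*
$$u_1^{k_0+1}=\alpha_{k_0+1}\gamma h(\mu^{k_0}),\qquad u_{j+1}^{k_0+j+1}=\alpha_{k_0+j+1}\max\{\gamma Wu_j^{k_0+j}-\vartheta,0\}$$
*for $1\le j<L$, as far as the schedule extends.*

*Proof.* While all alarm coordinates vanish, they do not affect $\mu$, and their gradient entries are $-\gamma h(\mu)$ and $\vartheta$. This gives the first statement and the formula for $u_1$. A zero coordinate $u_j$ with $j\ge2$ can become positive only if one of its neighbors is positive. Thus $u_j=0$ before iteration $k_0+j$, and the recursion follows from (1). ∎

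In the second situation of Lemma 2, we say that the alarm is *triggered* at $k_0$.

### B. A clock

We next construct a nondegenerate block that cannot be solved in $K$ iterations if any step is short. Let $K\ge5$, $\delta:=K^{-4}$, and $\eta:=\delta/16$. Define a symmetric matrix $Q\in\mathbb R^{K\times K}$ by
$$Q_{jj}:=2\ \ (j<K),\qquad Q_{KK}:=1-K\delta,$$
$$Q_{j+1,j}:=1-j\delta,\qquad Q_{ji}:=1+(j-i)\delta\ \ (j\ge i+2).$$
All entries lie in $(0,2]$, and
$$Q_{ji}-Q_{j-1,i}\ge\delta\quad\text{for } i\le j-2.\tag{8}$$
By the Cauchy–Schwarz inequality, $\mathbf 1\mathbf 1^\top+\operatorname{diag}(1,\dots,1,0)\succeq I/(K+1)$. The matrix $Q$ differs from the left-hand side by at most $K^2\delta<1/(K+1)$ in spectral norm. Hence $Q\succ0$.

Let $\beta>0$ be a rational vector whose squares $\omega_j:=\beta_j^2$ satisfy $\omega_1\le\eta$ and $\omega_{j+1}\le\eta\omega_j$. The *clock* of length $K$ is the block with $M=\operatorname{diag}(\beta)Q\operatorname{diag}(\beta)$ and $b=\beta$. In the variables $\xi_j:=\mu_j/\beta_j$ and $\nu_j:=\omega_j\xi_j$, iteration (1) becomes
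$$\xi^{k}=\max\{\xi^{k-1}+\alpha_k(\mathbf 1-Q\nu^{k-1}),\,0\}.\tag{9}$$
Since $Q_{KK}$ is the unique smallest entry of the last column, the optimizer is given by $\nu=e_K/Q_{KK}$ and is nondegenerate.

**Lemma 3.** *If a schedule of length $K$ contains a step $\alpha_k\le1$, then the clock satisfies $\|\mu^K-\mu^*\|_2\ge\|\mu^*\|_2/\sqrt2$.*

*Proof.* Define the sets of states
$$\mathcal A_i:=\{\xi\ge0:\ \xi_i\ge\xi_{i+1}\ge\dots\ge\xi_K\},\qquad \mathcal B_i:=\mathcal A_{i+1}\cap\Big\{\xi_{i+1}\le2\sum_{j\le i}\xi_j\Big\},$$
the latter for $i<K$. Clearly, $\mathcal A_i\subseteq\mathcal B_i$. For a state in $\mathcal B_i$, put $V:=\sum_{j\le i}\nu_j$. Then $\sum_{j>i}\nu_j\le2\nu_{i+1}\le4\eta V$, and hence $0\le Q\nu\le4V\mathbf 1$.

First, *every step maps $\mathcal B_i$ into $\mathcal A_{i+1}$.* Indeed, for $j\ge i+2$, inequality (8) gives
$$(Q\nu)_j-(Q\nu)_{j-1}\ge\delta V-8\eta V\ge0.$$
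So (9) preserves $\xi_{j-1}\ge\xi_j$.

Second, *a step of size at most one maps $\mathcal A_i$ into $\mathcal B_i$.* Mark the new state by a plus sign. It lies in $\mathcal A_{i+1}$ by the first statement. Moreover, $V^+\ge V-4V\sum_j\omega_j\ge V/2$, so that
$$\xi_{i+1}^+\le\xi_i^++4V\le\xi_i^++8\eta\sum_{j\le i}\xi_j^+\le2\sum_{j\le i}\xi_j^+ .$$

Since $\xi^1=\alpha_1\mathbf 1\in\mathcal A_1$, the first statement gives $\xi^k\in\mathcal A_k$ for all $k\ge1$. If $\alpha_k\le1$ for some $k\ge2$, the second statement gives $\xi^k\in\mathcal B_{k-1}$. If $\alpha_1\le1$, then $Q\nu^1\le\frac12\mathbf 1$. In this case $\xi_2^2\le\alpha_1+\alpha_2\le2\xi_1^2$, so $\xi^2\in\mathcal B_1$.

In either case, the first statement now yields $\xi^K\in\mathcal B_{K-1}$. The final iterate thus satisfies
$$\mu_K\le2\sum_{j<K}\frac{\beta_K}{\beta_j}\mu_j\le2\sqrt{2\eta}\,\Big(\sum_{j<K}\mu_j^2\Big)^{1/2}\le\Big(\sum_{j<K}\mu_j^2\Big)^{1/2}.$$
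Its squared error is therefore at least $\mu_K^2+(\mu_K-\mu_K^*)^2\ge(\mu_K^*)^2/2$. ∎

The clock nevertheless leaves enough freedom to store the variables (2).

**Lemma 4.** *One can efficiently compute $\rho\in(0,1]$ and a schedule $\hat\alpha$ with $1/\omega_k\le\hat\alpha_k\le8/(\delta\omega_k)$ such that the following holds. Let $i\in\{K-1,K\}$, and let $|\alpha_k-\hat\alpha_k|\le\rho$ for all $k\ne i$. Then some $\alpha_i$ with $|\alpha_i-\hat\alpha_i|\le1$ makes the schedule exact for the clock.*

*Proof.* Put $a_k:=1/(1-(k-\frac12)\delta)$ for $k<K$ and $a_K:=1/Q_{KK}$. These numbers lie in $[1,2]$. For $k<K$, column $k$ of $Q$ has the entry $1-k\delta$ in row $k+1$, and all its other entries are at least $1-(k-1)\delta$. At $\nu=a_ke_k$, the vector $r:=\mathbf 1-Q\nu$ therefore has $r_{k+1}=a_k\delta/2$ and satisfies
$$\delta/4\le r_{k+1}\le\delta,\qquad r_j\le-\delta/2\quad(j\ne k+1).\tag{10}$$

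Set $\hat\alpha_1:=a_1/\omega_1$. Then $\nu^1-a_1e_1$ is nonnegative, and its entries sum to at most $2\eta a_1$. This lowers each entry of $r$ by at most $a_1\delta/4$, so (10) also holds at $\nu^1$ with $k=1$. Now set successively
$$\hat\alpha_{k+1}:=\frac{a_{k+1}-\nu_{k+1}^k}{\omega_{k+1}r_{k+1}}\in\Big[\frac1{2\delta\omega_{k+1}},\frac8{\delta\omega_{k+1}}\Big],$$
where $r$ is evaluated at $\nu^k$. For $j\ne k+1$, the first argument of the maximum in (9) is at most $2/\omega_k-1/(4\omega_{k+1})\le-1$. Hence $\nu^{k+1}=a_{k+1}e_{k+1}$. By induction, $\hat\alpha$ is exact.

Within distance one of $\hat\alpha$ in the maximum norm, all quantities in (9) are bounded and Lipschitz in $\alpha$. Induction over the $K$ iterations gives bounds and Lipschitz constants of polynomial bit size. We can thus efficiently find $\rho_0\le1$ such that, within distance $\rho_0$, the same coordinates are set to zero and the entries $r_{k+1}$ stay above $\delta/8$. There, exactness is equivalent to the single equation
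$$\alpha_K\omega_K\Big(1-Q_{K,K-1}\,\alpha_{K-1}\omega_{K-1}\big(1-Q_{K-1,K-2}\,\nu_{K-2}^{K-2}\big)\Big)=a_K .$$
The left-hand side is affine in $\alpha_i$, with a slope of absolute value at least $\delta\omega_K/16$. Let $\Lambda\ge1$ be a Lipschitz constant of it of polynomial bit size, and put $\rho:=\rho_0\delta\omega_K/(16\Lambda)$. Changing the other steps by at most $\rho$ causes a mismatch of at most $\Lambda\rho$. It is removed by changing $\alpha_i$ by at most $\rho_0$. ∎

### C. The encoding theorems

Let $K:=T+1=m+4$ and $L\ge K$. We say that an mpQP *encodes* a simple system *up to length $L$* if, for suitable $\hat\alpha$ and $\rho$ in (2), the following holds for every $x\in\mathcal X$.

- **(E1)** For every $y\in\mathcal Y(x)\cap[-1,1]^m$, some exact schedule of length $K$ has $y(\alpha)=y$.
- **(E2)** Every exact schedule consisting of at most $L$ positive steps has length at least $K$ and satisfies $y(\alpha)\in\mathcal Y(x)$.

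We can now state the central result.

**Theorem 5.** *For every simple system, one can efficiently construct an mpQP that encodes it up to length $K$. This mpQP is nondegenerate on $\mathcal X$, and its optimizer is constant on $\mathcal X$.*

*Proof.* Take a clock of length $K$ with
$$\beta_j:=\eta^j\ \ (j\le T),\qquad A:=\frac9{\delta\omega_T},\qquad B:=4A^T,\qquad \beta_j:=\frac{\eta^j}B\ \ (j>T).\tag{11}$$
Let $\hat\alpha$ and $\rho$ be as in Lemma 4. Then $2\le\hat\alpha_k\le A-1$ for $k\le T$, and $\hat\alpha_{T+1}>B$. Set $\lambda:=1/\hat\alpha_{T+1}$.

Form the direct sum of the clock, one evaluator for each equation, and a *limiter*. The limiter is a bare timer with an alarm of length one, with $W=\vartheta=1$, for
$$h:=g_T/\varepsilon^{T-1}-A^T.\tag{12}$$
All these blocks are nondegenerate and have constant optimizers on $\mathcal X$.

To prove (E1), define $\alpha_3,\dots,\alpha_{T-1}$ by (2), and keep $\alpha_1$, $\alpha_2$, and $\alpha_{T+1}$ at their nominal values. Lemma 4 provides an $\alpha_T$ for which the clock is solved. The first $T$ steps lie in $[1,A]$, so (7) shows that the alarm is not triggered. By Lemma 1(c), the limiter and all evaluators are solved as well.

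To prove (E2), pad the given exact schedule with zeros to length $K$. By Lemma 3, all $K$ steps exceed one, so no padding occurred. The alarm cannot be triggered before iteration $T$, since $g_T=0$ until then. If it were triggered at $T$, Lemma 2 would give $u_1^K>0$, contradicting exactness. Hence $t_T\le A^T$. By (7), the product of the first $T$ steps is at most $B$, so each of them lies in $[1,B]$. Lemma 1(c) now gives $P(x,y(\alpha))=0$ for every equation. ∎

The clock is ill-conditioned, and Theorem 5 only concerns schedules of length at most $K$. Both restrictions can be removed at the price of weakly active constraints.

**Theorem 6.** *For every simple system and every $L\ge K$ given in unary, one can efficiently construct an mpQP that encodes the system up to length $L$. Its dual Hessian has condition number below two, and it has weakly active constraints. Moreover, $L\le q\le CL$, where $C$ is independent of $L$ and polynomial in the size of the system.*

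*Proof.* Choose
$$B:=\tfrac32,\quad\lambda:=\tfrac35,\quad\hat\alpha:=\big(\tfrac54,\dots,\tfrac54,\tfrac53\big),\quad\rho:=\tfrac1{100T},$$
and write $\theta_k:=(5/4)^k$. All alarms in this proof have length $L$, $W=1$, and $\vartheta=0$. For each equation, take an evaluator with alarms for $D$ and $-D$.

Add one more block, the *watchdog*. It is a bare timer with further coordinates $w_1,\dots,w_{T-1}$. Each $w_k$ has diagonal entry $1$ and entry $0$ in $b$. It is coupled only to $g_k$, by the entry $-\varepsilon$. Under every schedule, $g_k$ vanishes before iteration $k$ and $w_k$ vanishes before iteration $k+1$. Consequently, (6) and (7) remain valid, and $w_k^{k+1}=\alpha_{k+1}\varepsilon^kt_k$.

The watchdog has the optimizer described in Lemma 1(a). Lemma 1(c) with $P=0$ also carries over. In its proof, the only additional nonzero coordinate at iteration $k+1$ is $w_k=O(\varepsilon^k)$. Its effect on $g_k$ has the same order as that of $g_{k+1}$. Its own gradient entry equals its value, so the next step sets it to zero.

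For $1\le k<T$, attach to the watchdog alarms for
$$h_k^+:=g_k-1.05\,\theta_k\varepsilon^{k-1},\qquad h_k^-:=\Big(1-\frac{\varepsilon}{0.95\,\theta_k}\Big)w_k-g_{k+1}.$$
By (6), the iterates without alarms satisfy
$$h_k^-(\mu^{k+1})=\alpha_{k+1}\varepsilon^k\Big(\min\{t_k,\varepsilon\}-\frac{\varepsilon t_k}{0.95\,\theta_k}\Big).$$
Thus, for $t_k>0$ and $\alpha_{k+1}>0$, the conditions $h_k^+(\mu^k)\le0$ and $h_k^-(\mu^{k+1})\le0$ together are equivalent to
$$0.95\,\theta_k\le t_k\le1.05\,\theta_k.\tag{13}$$

For (E1), define $\alpha_3,\dots,\alpha_{T-1}$ by (2) and keep all other steps nominal. Then $\alpha_1\cdots\alpha_k/\theta_k\in[0.99,1.01]$ for $k\le T$, and (7) implies (13). The coordinates $g_k$ and $w_k$ are nonzero only at iterations $k$ and $k+1$, respectively, and every output $D$ vanishes throughout. No alarm is triggered, and Lemma 1(c) gives exactness.

For (E2), consider an exact schedule of $K'\le L$ positive steps. An alarm triggered at $k_0<K'$ would give $u_{K'-k_0}^{K'}>0$ by Lemma 2. An alarm triggered at $K'$ would contradict $h(\mu^*)\le0$. Hence all alarm functions are nonpositive throughout.

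We have $t_1>0$. Whenever $t_k>0$, iterate $k$ is not optimal, so $K'>k$. If also $k<T$, then (13) holds, and (6) gives $t_{k+1}>0$. By induction, $K'\ge T+1$ and (13) holds for all $k<T$. In particular, $\alpha_1=t_1\in[1,B]$, and
$$\alpha_{k+1}=\frac{t_{k+1}}{t_k-\varepsilon}\in\Big[\frac54\cdot\frac{0.95}{1.05},\ \frac54\cdot\frac{1.05}{0.94}\Big]\subset[1,B]\qquad(1\le k\le T-2).$$
Assumption 1 therefore holds. The alarms for $\pm D$ and formula (4) give $y(\alpha)\in\mathcal Y(x)$.

Finally, all diagonal entries of $M$ equal $1$ or $3/5$. We choose $\varepsilon$ and $\gamma$ so small that the absolute off-diagonal entries of each row sum to at most $1/20$. The eigenvalues then lie in $[0.55,1.05]$. Each block has $O(T)$ coordinates and $O(T)$ alarms, which gives the bound on $q$. ∎

## V. Consequences for learning step sizes

We first determine which functions a step size model would have to represent in order to produce shortest schedules.

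**Corollary 7.** *Let $\varphi:\mathcal X\to[-1,1]$ be continuous and semialgebraic. There is an mpQP that is nondegenerate on $\mathcal X$ and has a constant optimizer there, together with constants $K$, $\hat\alpha_3$, and $\rho>0$, such that the following holds. For every $x\in\mathcal X$, we have $K^*(x)=K$, and every shortest exact schedule satisfies*
$$\alpha_3=\hat\alpha_3+\rho\,\varphi(x).$$

*Proof.* The graph of $\varphi$ is closed. By (F3), it equals $\bigcup_i\bigcap_j\{(x,y_1):f_{ij}(x,y_1)\ge0\}$ for finitely many polynomials $f_{ij}$. Scale them so that $|f_{ij}|\le1$ on $[-1,1]^{n+1}$, and consider
$$\prod_i\sum_j\big(f_{ij}(x,y_1)-y_{ij}^2\big)^2=0 .$$
For each $x\in\mathcal X$, this equation has a solution with all variables in $[-1,1]$, and every real solution has $y_1=\varphi(x)$. Convert it into a simple system and apply Theorem 5, noting that shortest schedules contain no zero steps. ∎

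For example, take $n=1$ and $\varphi(x)=x^2$. Then a PWC or piecewise affine rule with finitely many pieces, such as a ReLU NN, produces a shortest exact schedule for only finitely many $x\in\mathcal X$.

We next turn to computing schedules for a single parameter value.

**Theorem 8.** *(a) Given a rational QP with $H\succ0$ and $M\succ0$, and an integer $K$ in unary, deciding whether $K^*\le K$ is $\exists\mathbb R$-complete. This remains true for nondegenerate QPs.*

*(b) Fix $\zeta\in(0,1/2)$. If weakly active constraints are admitted, it is $\exists\mathbb R$-hard to distinguish $K^*\le q^\zeta$ from $K^*>q^{1-\zeta}$, even if $M$ has condition number below two.*

*Proof.* For membership in $\exists\mathbb R$, quantify over the step sizes and the iterates. Express each scalar relation $a=\max\{c,0\}$ as $a\ge0$, $a\ge c$, and $a(a-c)=0$, and impose the optimality conditions on $\mu^K$.

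For hardness, take an instance of (F1). Substitute $z_j=(5+3y_j)/4$ and add the equations $y_j^2+\tilde y_j^2=1$. Conversion yields a simple system without parameters. It is solvable exactly when the instance is, and all its solutions lie in $[-1,1]^m$. Theorem 5 now proves (a).

For (b), apply Theorem 6 to the same system. We may assume that $C$ is an integer with $C\ge K$, and we take $L:=C^{\lceil1/\zeta\rceil}$. Then $q^\zeta\ge C\ge K$ and $q^{1-\zeta}\le L$. A solvable system gives $K^*=K$, and an unsolvable one gives $K^*>L$. ∎

The difficulty is not caused by insisting on exact equality.

**Theorem 9.** *Given a rational nondegenerate QP with $H\succ0$ and $M\succ0$, and an integer $K$ in unary, it is NP-hard to distinguish the following cases.*

*(i) Some schedule of length $K$ is exact.*

*(ii) Every schedule of length $K$ satisfies $\|\mu^K-\mu^*\|_2\ge\frac12\|\mu^0-\mu^*\|_2>0$.*

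*Proof.* Take an instance of (F2), and add the equations $y_j-y_j'=0$ and $y_j(y_j'-1)=0$ for each variable. The result is a simple system. Suppose a real point satisfies $|P|\le1/100$ for all its equations. Then every $y_j$ is within $0.11$ of $\{0,1\}$. After rounding, each three-term sum is an integer within $0.34$ of one, so the instance is solvable. Thus, for an unsolvable instance, every real point has $|P|>1/100$ for some equation.

We use the construction of Theorem 5 with three changes.

- The clock has length $K:=T+2$. Its data are still given by (11), and still $\lambda=1/\hat\alpha_{T+1}$.
- Each evaluator receives the two alarms $h:=\pm D/\varepsilon^{2T+1}-1/100$. All alarms, including (12), have length two and $\vartheta=1$.
- We scale the clock's vector $b$ so that its optimizer has norm at least $\|\mu^*\|_2/\sqrt2$, where $\mu^*$ is the optimizer of the whole direct sum.

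The resulting QP is nondegenerate. Since $\gamma$ and $\mu^*$ do not depend on $W$, we can efficiently choose $W$ with $\gamma^2W/100-1\ge\|\mu^*\|_2$.

If the instance is solvable, encode a solution by (2). Keep the steps $1$, $2$, $T$, and $T+1$ nominal, and choose $\alpha_K$ by Lemma 4. No alarm is triggered. The clock is solved after $K$ iterations, and all other blocks are solved after $T+1$. Hence (i) holds.

Now let the instance be unsolvable, and consider any schedule of length $K$. If some step is at most one, Lemma 3 gives an error of at least $\|\mu^*\|_2/2$. Assume therefore that all steps exceed one.

If one of the first $T$ steps exceeds $B$, then (7) shows that the limiter's alarm is triggered at $T$ with $h\ge1$. Otherwise, Assumption 1 holds, and Lemma 1(b) shows that some evaluator's alarm is triggered at $T$ with $h\ge1/100$. In both cases, Lemma 2 gives
$$u_2^K\ge\gamma^2W/100-1\ge\|\mu^*\|_2 .$$
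This coordinate is zero at the optimizer, so (ii) holds. ∎

The training loss in [2] is the mean of $\|\mu^K-\mu^*\|_2^2$ over a set of samples. Consider this loss for one sample and $K$ freely chosen nonnegative step sizes. By Theorem 9, its infimum cannot be approximated within any finite factor in polynomial time, unless P = NP.

### A. Case study: Five steps versus arbitrarily many

The smallest instance of Theorem 6 already separates PWC rules from affine ones.

**Corollary 10.** *For every $L\ge5$, there is a one-parameter mpQP with $q=8L+29$ constraints, some of them weakly active, and dual condition number below two, such that the following holds. The schedule*
$$\Big(\frac54,\ \frac54,\ \frac54+\frac x{400},\ \frac54,\ \frac53\Big)$$
*is exact for every $x\in[-1,1]$, whereas each fixed schedule of length at most $L$ is exact for at most one such $x$. Hence a rule that selects among countably many schedules fails to be exact within $L$ iterations for all but countably many $x\in[-1,1]$.*

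*Proof.* Apply the construction of Theorem 6 to the equation $y_1-x=0$, so that $T=4$ and $\rho=1/400$. The evaluator has $20$ coordinates, the watchdog has $9$, and there are $8$ alarms. The displayed schedule is the one from the proof of (E1). By (E2), the third positive step of any exact schedule of length at most $L$ equals $5/4+x/400$, which determines $x$. ∎

**Remark 1.** In this example, only four multipliers are positive at the optimizer. With so few, the gap requires weakly active constraints.

To see this, let a block be nondegenerate at $x_0$, with active set $\mathcal S$. Extend a shortest exact schedule at $x_0$ by one arbitrary positive step, followed by the reciprocal eigenvalues of $M_{\mathcal S,\mathcal S}$. At $x_0$, each appended step produces, before projection, positive entries on $\mathcal S$ and negative entries elsewhere. By continuity, the same holds near $x_0$. There, the first appended step clears the inactive coordinates, and the others remove the remaining error by the Cayley–Hamilton argument of [2, Lem. 4]. So one constant schedule of length $K^*(x_0)+|\mathcal S|+1$ is exact on a neighborhood of $x_0$.

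## VI. Conclusion and summary

We showed that the short exact schedules of DPGD can encode the bounded solutions of arbitrary polynomial systems. As a result, the PWC description in [2] does not extend to schedules of minimal length. Even for nondegenerate problems, deciding whether a given length suffices is $\exists\mathbb R$-complete, and approximating the best attainable error is NP-hard.

These results concern nonnegative step sizes and zero initialization. They use specially constructed mpQPs of growing dimension, and the nondegenerate instances are ill-conditioned. It remains open whether shortest schedules are easier to find for problems that are both nondegenerate and well-conditioned, or for those arising from a fixed MPC model.
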